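# Three Instrument Values Remove Selection Bias from Individual Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

When entry into a study depends on both treatment and outcome, existing nonparametric corrections need an instrument as rich as the variables that drive selection. For continuous variables this means infinitely many instrument values. We show that three values suffice in smooth structural models with monotone disturbances. The treatment is a continuous dose, and there may be any number of bounded continuous outcomes, all confounded with the dose and with one another. The selection probability is an arbitrary positive function of the dose and all outcomes. Under a condition on observable odds ratios that holds for almost every model, the biased data and the distribution of the instrument determine the entire dose–response curve of every unit. The number three is exact: with two values, recovery fails in every model. We also determine precisely what remains unknown about the population. A fourth value handles an unbounded outcome, or dispenses with external data.

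## 1 Introduction

A sample is selection-biased when the chance of being recorded depends on the variables under study. The problem is hardest when it depends jointly on a treatment $X$ and an outcome $Y$ that also share hidden causes. Even the odds ratio between $X$ and $Y$ is then distorted twice, once by selection and once by confounding.

Consider a quantitative version of the oestrogen study discussed by Bareinboim and Pearl (2012). Let $X$ be the dose taken, $Y_1$ endometrial thickness and $Y_2$ the amount of bleeding. Unmeasured traits affect all three, and all three affect whether a woman visits a clinic and enters the records ($S=1$). The price $Z$ of the drug is randomized. How many different prices must be offered before the clinic's records reveal the effect of the dose?

Theorem 4 of Bareinboim and Pearl (2012) gives an answer for discrete variables. If $P(z)$ is known and $Z$ has as many values as the pair $(X,Y)$, the population distribution is generically recoverable. The causal effect can then be bounded as in Balke and Pearl (1997). In our example, no finite experiment meets this requirement.

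Later graphical work shows that the diagram alone cannot give recovery when $Y$ points to $S$ (Bareinboim et al., 2014; Correa et al., 2019). Evans and Didelez (2015) obtain generic recovery in discrete models that have enough constraints, and Gabriel et al. (2022) give bounds. The shadow-variable approach admits continuous outcomes, but its nonparametric form replaces the matching of dimensions by completeness, which no finite instrument satisfies for a continuous outcome (D'Haultfœuille, 2010; Miao and Tchetgen Tchetgen, 2016). Other results restrict the selection mechanism or the outcome distribution (Heckman, 1979; Zhang et al., 2016; Qiu et al., 2026).

In econometrics, the usual way to pass from bounds to point identification is to assume that outcomes are monotone in their disturbances (Chernozhukov and Hansen, 2005; Vuong and Xu, 2017). The results closest to ours are those of Torgovitsky (2015) and D'Haultfœuille and Février (2015), who show that a binary instrument can then identify the effect of a continuous dose. Gunsilius (2023), Nasr-Esfahany et al. (2023) and Kono (2026) treat multivariate or invertible versions. All of these arguments read ranks or densities from an unbiased sample. Under selection, neither the rank of a unit's dose nor the rank of its outcome can be read from the data.

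### Contributions

In Section 2 we prove that three instrument values recover every unit's response curve under arbitrary positive selection on dose and outcomes, whatever the number of outcomes (Theorem 1). With two values, the data are compatible with essentially any response curves (Theorem 2). For a single outcome, then, unknown selection costs exactly one additional value of the instrument.

In Section 3 we describe all models compatible with the data (Theorem 3). This yields sharp bounds on the population average effect, and recovery of the whole population under outcome-dependent sampling.

In Section 4 we show that a fourth value gives recovery for an outcome ranging over the whole real line (Theorem 4). For bounded outcomes it can instead replace knowledge of $P(z)$ (Corollary 4).

## 2 Selection bias with a binary treatment and its generalization to continuous doses

If $S$ depends only on $(X,Y)$, then $P(z\mid x,y,S=1)=P(z\mid x,y)$. Odds ratios between the *instrument* and the outcome are therefore free of selection bias (Didelez et al., 2010; Bareinboim and Pearl, 2012). A binary treatment shows why they carry causal information.

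Let $Z\in\{1,2,3\}$ have known probabilities $\pi_z>0$. Let $U\in[0,1]$ be independent of $Z$, with a continuous positive density. Suppose that $Y=g(X,U)$, where $g(x,\cdot)$ is smooth with positive derivative, and that $p_z(u)=P(X=1\mid z,u)$ is continuous with $0<p_1<p_2<p_3<1$. Units are selected with unknown probability $s(X,Y)>0$.

Put $\gamma_z(x,y)=P(z\mid x,y,S=1)/\pi_z$. At $y=g(x,u)$ this is proportional in $z$ to $P(x\mid z,u)$. Hence, in both treatment arms,

$$\frac{\gamma_3-\gamma_2}{\gamma_2-\gamma_1}\big(x,g(x,u)\big)=\frac{p_3(u)-p_2(u)}{p_2(u)-p_1(u)}=:\rho(u). \tag{1}$$

Up to a constant, $\rho$ is a ratio of two complier densities in the sense of Imbens and Rubin (1997). It is a label on the unit that neither treatment nor selection can change.

**Proposition 1.** *The map sending each unit's untreated outcome to its treated outcome is determined by $\pi$ and the biased data if and only if $\rho$ is constant on no interval.*

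*Proof.* See Appendix. □

Equation (1) works because a unit that leaves one arm must enter the other. With a continuous dose we do not know where a unit goes when the instrument changes, and this too must be recovered.

Below, *smooth* means infinitely differentiable up to the boundary. A function is *flat* at a point if it vanishes there together with all its derivatives. A map of $u=(u_1,\dots,u_d)$ is *triangular* if its $i$th component depends only on $u_1,\dots,u_i$ and has a positive derivative in $u_i$.

**Definition 1 (Dose model).** *A dose model consists of the following.*

1. *An instrument $Z\in\{1,\dots,K\}$ with probabilities $\pi_z>0$.*
2. *Hidden variables $(V,U)$, independent of $Z$, with a smooth positive density $e^{\ell(v,u)}$ on $[0,\bar v)\times[0,1]^d$.*
3. *A dose $X=F_Z^{-1}(V)$, where each $F_z:[0,\bar x)\to[0,\bar v)$ is a smooth diffeomorphism. We require $F_1<\dots<F_K$ on $(0,\bar x)$, and $\lambda_1<\dots<\lambda_K$ for $\lambda_z=F_z'(0)$.*
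4. *Outcomes $Y=g(X,U)\in\mathbb R^d$, where $g$ is smooth and each $g(x,\cdot)$ is triangular.*
5. *A selection mechanism $P(S=1\mid Z,V,U)=s(X,Y)$, where $s$ is any measurable function into $(0,1]$.*

The limits $\bar x$ and $\bar v$ may be infinite. Item 3 says that a higher price lowers every positive dose. Item 4 describes recursive equations $Y_i=f_i(X,Y_1,\dots,Y_{i-1},U_i)$, each increasing in its own disturbance. No independence among $V,U_1,\dots,U_d$ is assumed.

The *response curve* of unit $u$ is $x\mapsto g(x,u)$. Exactly one such curve passes through each point of the support $\Omega=\{(x,g(x,u))\}$. The family of curves therefore gives the outcomes that any recorded unit would have had at any other dose.

**Definition 2 (Recoverability).** *Two dose models are compatible if they have the same $\pi$ and the same $P(z,x,y\mid S=1)$. A feature of a model is recoverable if all compatible dose models agree on it.*

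**Lemma 1.** *If $M$ and $\tilde M$ have the same biased distribution, then $\tilde g(x,u)=g(x,\psi(x,u))$ for a smooth family of triangular bijections $\psi(x,\cdot)$, and*

$$\log\frac{\tilde\pi_z\tilde F_z'(x)}{\pi_zF_z'(x)}+\tilde\ell\big(\tilde F_z(x),u\big)-\ell\big(F_z(x),\psi(x,u)\big)=b(x,u) \tag{2}$$

*does not depend on $z$. Conversely, if these relations hold and $e^{-b}\det D_u\psi$ is bounded, then some selection mechanism $\tilde s$ gives $\tilde M$ the same biased distribution as $M$.*

*Proof.* At $y=g(x,u)$ the biased density is proportional to

$$\pi_z\,F_z'(x)\,e^{\ell(F_z(x),u)}\,s(x,y)\big/\det D_ug(x,u).$$

It determines $\Omega$, so $\psi$ is well defined. It also determines the continuous version of $P(z\mid x,y,S=1)$ on $\Omega$, which gives (2). For the converse, take $\tilde s$ to be a small multiple of $s\,e^{-b}\det D_u\psi$. □

Our condition concerns the continuous version of the observable log odds

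$$R(x,y)=\log\frac{P(Z=2\mid x,y,S=1)}{P(Z=1\mid x,y,S=1)}.$$

Let $R_i(x,y_1,\dots,y_i)$ be the value of $R$ when $y_{i+1},\dots,y_d$ are set in turn to the lower ends of their conditional ranges. Let $D(x)$ be the value of $R_1(x,\cdot)$ at the top of the range of $Y_1$ minus its value at the bottom. Thus $D(x)$ is a log odds ratio between instrument and outcome at dose $x$. For a single outcome, $R_1=R$.

**Definition 3 (Informative odds ratios).** *The odds ratios are informative if*

- **(C1)** *$D'(0)\ne0$, and $D''(x)\neq0$ wherever $D'(x)=0$;*
- **(C2)** *for each $i$, the function $\partial R_i/\partial y_i$ is nowhere flat.*

Both conditions are properties of the biased distribution, and both hold for almost every model (Proposition 2). For an explicit case, take $F_z(x)=\lambda_zx$ and $e^{\ell}\propto e^{-v(1+u_1+\dots+u_d)}$, with any $g$ and any $s$.

**Theorem 1 (Three values suffice).** *In every dose model with $K\ge3$ and informative odds ratios, the response curves are recoverable. So are the maps $F_{z'}^{-1}\circ F_z$, which give each unit's dose at the other values of the instrument.*

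*Proof.* See Appendix. □

The conclusion is global: a rival model need not be close to the true one, and its selection mechanism is unrestricted.

At dose $x$, the three instrument groups consist of units with hidden propensities $F_1(x)<F_2(x)<F_3(x)$. Suppose that the model is known up to dose $x_0$, so that the confounding is known up to propensity $F_3(x_0)$. Slightly beyond $x_0$, groups 1 and 2 still lie in the known range, and their odds ratio continues the response curves. Group 3 then reveals the confounding at new propensities. The proof starts this process at dose zero and shows that it never stops. With only two groups it cannot run.

**Theorem 2 (Two values never suffice).** *Let $M$ be any dose model with $K=2$. Let $\psi(x,\cdot)$ be any smooth family of triangular bijections of $[0,1]^d$ that equals the identity for $x$ outside a compact subset of $(0,\bar x)$. Then some compatible model has response function $g(x,\psi(x,u))$.*

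*Proof.* See Appendix. □

With two values, then, a unit recorded in the interior of $\Omega$ could have had any interior outcome at any other dose.

Some condition like (C2) is unavoidable. If $U$ and $V$ are independent, then (2) holds for every $\psi$ with $\tilde\ell=\ell$ and $\tilde F=F$, so recovery fails for every $K$. In this problem, confounding is what makes selection bias removable.

Bareinboim and Pearl (2012) conjecture that further assumptions are needed when the two biases are entangled. Under the present assumptions, the hidden confounders may act on selection directly.

**Corollary 1.** *Theorem 1 remains true if item 5 is weakened to $P(S=1\mid Z,V,U)=s(X,Y,U)\,r(V,U)$, where $s$ and $r$ are unknown functions into $(0,1]$ and $r$ is smooth.*

*Proof.* Since $U$ is a function of $(X,Y)$, the first factor has the form of item 5. Absorb $r$ into the density of $(V,U)$. This changes neither $F$, $g$, $\pi$ nor the biased distribution. □

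## 3 Response curves and population measures of effect

Theorem 1 tells us what each type of unit would do. The only thing left unknown is how common each type is.

**Theorem 3.** *Under the conditions of Theorem 1, the compatible models are, up to relabelling of the hidden variables, exactly those with*

$$\tilde F=F,\qquad \tilde g=g,\qquad e^{\tilde\ell(v,u)}\propto a(u)\,e^{\ell(v,u)},\qquad \tilde s\propto s/a(u)\ \text{ almost everywhere},$$

*for a smooth positive function $a$ on $[0,1]^d$.*

*Proof.* See Appendix. □

**Corollary 2.** *Under the same conditions, the joint distribution of all potential outcomes given $S=1$ is recoverable. Put $\tau(u)=g_i(x',u)-g_i(x,u)$. The compatible values of the population effect $E[Y_i\mid do(x')]-E[Y_i\mid do(x)]$ form exactly the interval $(\min\tau,\max\tau)$, or a single point if $\tau$ is constant.*

*Proof.* Potential outcomes are recoverable functions of $(X,Y)$. The means of $\tau$ under smooth positive reweightings form a convex set. This set approaches both extremes, and attains neither unless $\tau$ is constant. □

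**Corollary 3.** *Under the same conditions, $P(z,x,y)$ and every $P(y\mid do(x))$ are recoverable in each of the following cases.*

1. *$P(y\mid do(x^*))$ is known at one dose $x^*$.*
2. *$s$ is known to be continuous, and constant in $y$ at one given dose.*
3. *$d=1$, $s$ is known to depend on $y$ alone, and the units with nonconstant response curves are dense in $[0,1]$.*

*Proof.* We show that $a$ is constant. In case 1, the law of $U$ is known. In case 2, evaluate $s/\tilde s\propto a(u)$ at the given dose. In case 3, the smooth function $a(u(x,y))$ agrees almost everywhere with a function of $y$. Differentiating in $x$ gives $a'(u)\,\partial_xg(x,u)=0$, so $a'$ vanishes on a dense set. □

Case 3 is outcome-dependent sampling. It gives the whole population effect despite hidden confounding and unknown sampling rates.

## 4 Unbounded outcomes and unknown assignment under selection bias

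The proof of Theorem 1 uses the edges of $\Omega$, which are response curves known in advance. A fourth instrument value can take their place.

An *unbounded dose model* is defined as in Definition 1, except that $d=1$, $U$ ranges over $\mathbb R$, and each $g(x,\cdot)$ maps onto $\mathbb R$. Recoverability now refers to this class, and Lemma 1 holds unchanged. Subscripts on $\ell$ denote partial derivatives. For $z\in\{1,2,3\}$, with indices read cyclically, put

$$n_z(x,u)=\ell_u(F_{z+1}(x),u)-\ell_u(F_{z+2}(x),u).$$

We use two further conditions.

- **(C3)** On some interval where $\ell_{vu}(0,\cdot)\ne0$, the function $\ell_{vv}(0,\cdot)$ is not a polynomial of degree at most two in $\ell_v(0,\cdot)$.
- **(C4)** For each $x>0$, the five functions of $u$ given by $n_1$, $n_2$ and $n_z\,\ell_v(F_z(x),\cdot)$, $z=1,2,3$, are linearly independent.

**Theorem 4.** *In every unbounded dose model with $K\ge4$ that satisfies (C2), (C3) and (C4), the response curves are recoverable.*

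*Proof.* See Appendix. □

Some restriction of this kind is needed. Writing the rank on the scale $u>0$, take $e^{\ell}=ue^{-uv}(1+u)^{-2}$, $F_z=\lambda_zx$ and $Y=\log U$, so that the dose has no effect. Let $\chi$ be a diffeomorphism of the half-line that is the identity outside a compact subset of $(0,\infty)$. Then $\tilde\ell=\ell$, $\tilde F_z=\lambda_z\chi$ and $\psi=u\chi(x)/x$ satisfy Lemma 1 for every $K$. The compatible model has a nonzero effect unless $\chi$ is the identity.

Such cases are exceptional.

**Proposition 2.** *Take any dose model, add to $\ell$ a polynomial of degree at most $60$ in $\arctan v,\arctan u_1,\dots,\arctan u_d$, and renormalize. For Lebesgue-almost every choice of coefficients, (C1) and (C2) hold. For unbounded dose models, the same is true of (C2), (C3) and (C4).*

*Proof.* See Appendix. □

For bounded outcomes, the fourth value can instead replace the external data.

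**Corollary 4.** *Consider a dose model with $K=4$ and informative odds ratios. Suppose that the four points $(\lambda_z,\,F_z''(0)/\lambda_z)$ do not lie on the graph of a polynomial of degree at most two. Then the biased distribution alone determines $\pi$ and the response curves.*

*Proof.* See Appendix. □

### Remarks on the method

The freedom left to the selection mechanism is paid for by structure elsewhere. We assume one monotone disturbance per equation, a monotone instrument with a common lowest dose, and smoothness. Theorem 4 of Bareinboim and Pearl needs none of these and remains the appropriate result for discrete outcomes.

Our results concern identification. The proofs use derivatives at dose zero, and Theorem 1 also uses the boundary of the support, so estimation may be difficult. We prove no convergence rates. The nondegeneracy conditions are sufficient, and we do not claim that they are the weakest possible. We also leave open whether three values generically suffice for an unbounded outcome.

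## 5 Conclusion

An instrument need not match the dimension of the variables that drive selection. In smooth monotone models with bounded outcomes, three values recover every individual response curve for almost every model and every positive selection mechanism, and two values never do. What remains of the bias is a reweighting of unit types, which outcome-dependent sampling or one unbiased reference distribution can resolve.

## Appendix – Proofs

When two models are compared, we relabel $\tilde U$ so that $\psi(0,\cdot)$ is the identity. Smooth increasing relabellings of $V$ and $\tilde V$ are also free. The symbol $*$ denotes any quantity that does not depend on $z$, and $C$ denotes a constant that may change from line to line.

Near zero we first compare Taylor series and then eliminate the flat remainder, following the pattern of Sternberg (1957). Cancelling a Jacobian by comparing values of an auxiliary variable, as in (2), is familiar from nonlinear independent component analysis (Hyvärinen et al., 2019). We use three elementary facts.

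**(E1)** A nonzero real polynomial with at most $n$ monomials has at most $n-1$ positive roots. This is Descartes' rule of signs.

**(E2)** Suppose that $H\ge0$ is $O(x^n)$ for every $n$, and that $H(x)\le CH(\kappa x)$ for all small $x$, where $0<\kappa<1$. Then $H=0$ near zero, because $H(x)\le C^mH(\kappa^mx)\to0$.

**(E3)** Let $Q(x,u)$ be smooth and nowhere flat, with $u$ in an open set. Then $Q(\cdot,u)$ is nowhere flat for almost every $u$.

To prove (E3), extend $Q$ smoothly across $x=0$, and suppose that $Q(\cdot,u)$ is flat at $x$. Among the derivatives of $Q$ that are nonzero at $(x,u)$, choose one with the fewest $u$-differentiations. Remove one of those differentiations and call the result $G$. At $(x,u)$ we have $G=\partial_xG=0$ and $\nabla_uG\neq0$. So $u$ is a critical value of the projection of the hypersurface $\{G=0,\ \nabla_uG\ne0\}$ onto $u$-space. There are countably many choices of $G$, and Sard's theorem applies to each.

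### Proposition 1

By (1), a rival map differs from the true one by an increasing homeomorphism $\phi$ of $[0,1]$ with $\rho\circ\phi=\rho$. If $\phi$ is not the identity, take a maximal open interval without fixed points. All forward orbits in it converge to the same endpoint, so $\rho$ is constant there.

Conversely, let $\rho$ be constant on an interval, and let $\phi$ be a nontrivial diffeomorphism supported in it. With $h=p_2-p_1$, set $\tilde g(0,u)=g(0,u)$, $\tilde g(1,u)=g(1,\phi(u))$ and

$$\tilde p_z(u)=\frac{h(u)\,p_z(\phi(u))}{h(u)\,p_z(\phi(u))+h(\phi(u))\,(1-p_z(u))}.$$

Since $\rho(\phi(u))=\rho(u)$, the denominator does not depend on $z$. The ratio of the two population densities of $(Z,X,Y)$ is therefore free of $z$, and it is bounded above and below. It can be absorbed into $\tilde s$. □

### Theorem 1

Each $\psi(x,\cdot)$ is a triangular bijection of the cube. By induction on $i$, its $i$th component equals $0$ when $u_i=0$ and $1$ when $u_i=1$. In particular, it fixes the corners $0$ and $e_1=(1,0,\dots,0)$. The theorem follows from the next two lemmas.

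**Lemma 2.** *If $K\ge3$ and (C1) holds, then compatible models can be labelled so that $\tilde F_z=F_z$ for all $z$.*

*Proof.* Relabel $V$ by $v\mapsto\int_0^ve^{\ell(t,0)}dt$, so that $\ell(\cdot,0)$ is constant. Do the same for $\tilde V$. Equation (2) at $u=0$ gives

$$\tilde F_z'=(1+\omega)F_z' \tag{3}$$

for one smooth function $\omega(x)$. Rescale $\tilde V$ so that $\omega(0)=0$. We must show that $\omega=0$.

Put $\Delta(v)=\ell(v,e_1)-\ell(0,e_1)$, define $\tilde\Delta$ likewise, and let $\eta=\tilde\Delta-\Delta$ on their common domain. Then $D=\Delta(F_2)-\Delta(F_1)$, so $\Delta'(0)\neq0$ by (C1). Equation (2) at $u=e_1$ gives

$$\tilde\Delta(\tilde F_z)-\Delta(F_z)=\eta(\tilde F_z)+\Delta(\tilde F_z)-\Delta(F_z)=*. \tag{4}$$

*Step 1: $\omega$ and $\eta$ are flat at zero.* Since $\tilde F_z-F_z=O(x^2)$, equation (4) gives $\eta'(0)\lambda_z=*$. Hence $\eta'(0)=0$. If the two functions are not both flat, there are $k\ge2$ and $(\alpha,\beta)\neq(0,0)$ with

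$$\omega=\alpha x^{k-1}+O(x^k),\qquad \eta=\beta v^k+O(v^{k+1}).$$

The coefficient of $x^k$ in (4) is $\beta\lambda_z^k+\Delta'(0)\alpha\lambda_z/k=*$. This holds at three distinct positive values of $\lambda_z$, contradicting (E1).

*Step 2: they vanish near zero.* Differentiating (4) and using (3),

$$\eta'(\tilde F_z)\tilde F_z'+\omega\,\Delta'(F_z)F_z'+\big[\Delta'(\tilde F_z)-\Delta'(F_z)\big]\tilde F_z'=*.$$

On compact intervals where these terms are defined, the last one is at most $C\int_0^x|\omega|$ in absolute value. Comparing $z=1$ with $z=2$, and then $z=2$ with $z=3$, gives

$$|\omega D'|\le C\Big(\int_0^x|\omega|+|\eta'(\tilde F_1)|+|\eta'(\tilde F_2)|\Big), \tag{5}$$

$$|\eta'(\tilde F_3)|\le C\Big(|\omega|+\int_0^x|\omega|+|\eta'(\tilde F_2)|\Big). \tag{6}$$

Let $W(x)=\max_{[0,x]}|\omega|$ and $H(x)=\max_{[0,\tilde F_3(x)]}|\eta'|$. Fix $\kappa\in(\lambda_2/\lambda_3,1)$, so that $\tilde F_2(x)\le\tilde F_3(\kappa x)$ for small $x$.

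Since $D'(0)\ne0$, inequality (5) gives $W(x)\le CxW(x)+CH(\kappa x)$. Thus $W(x)\le CH(\kappa x)$ for small $x$, and (6) gives $H(x)\le CH(\kappa x)$. By Step 1 and (E2), both $H$ and $W$ vanish near zero.

*Step 3: continuation.* Let $x_0>0$ be the supremum of those $x$ for which $\omega=0$ on $[0,x]$ and $\eta=0$ on $[0,F_3(x)]$. Suppose that $x_0<\bar x$. Then $\tilde F_z(x_0)=F_z(x_0)$, so (5) and (6) hold near $x_0$.

For $x$ slightly above $x_0$ we have $\tilde F_1(x)<\tilde F_2(x)<F_3(x_0)$, so the $\eta'$ terms in (5) vanish. By (C1), $|D'(x)|\ge(x-x_0)/C$. Hence $N(x)=\int_{x_0}^x|\omega|$ satisfies

$$(x-x_0)N'(x)\le CN(x).$$

The function $N(x)/(x-x_0)^C$ is therefore nonincreasing. It tends to zero as $x\downarrow x_0$, because $\omega$ is flat at $x_0$. So $\omega=0$ slightly beyond $x_0$, and (6) gives $\eta=0$ slightly beyond $F_3(x_0)$. This contradicts the choice of $x_0$. □

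**Lemma 3.** *Consider two compatible models, both bounded or both unbounded, and assume (C2). If $\tilde F_z=F_z$ on $[0,x_1)$ for $z=1,2,3$, then $\psi(x,\cdot)$ is the identity for all $x<x_1$.*

*Proof.* Assume inductively that $\psi_k(x,u)=u_k$ for $k<i$. Since $\psi_i$ does not depend on $u_{i+1},\dots,u_d$, we may work on the face where these coordinates are zero. On that face, $\psi(x,u)=u+\delta(x)e_i$, where $\delta$ depends on $u$, is smooth, and satisfies $\delta(0)=0$. Define

$$Q(x,u)=\partial_{u_i}\big[\ell(F_2(x),u)-\ell(F_1(x),u)\big].$$

Up to a change of coordinates and a smooth positive factor, $Q$ is $\partial R_i/\partial y_i$. It is therefore nowhere flat.

Let $j(u)\ge1$ be the order of vanishing of $Q(\cdot,u)$ at zero. This function is upper semicontinuous and, by (E3), finite almost everywhere. In any open set it is constant near a point where it attains its minimum, so it is finite and locally constant on a dense open set. Using (E3) again, there is a dense set of $u$ in the interior of the face at which $j$ is locally constant and $Q(\cdot,u)$ is nowhere flat. By continuity, it suffices to prove $\delta=0$ for such a $u$.

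Subtract $\ell(0,\cdot)$ from $\ell$, and $\tilde\ell(0,\cdot)$ from $\tilde\ell$. This changes only the right side of (2). Put

$$\eta(v)=\tilde\ell(v,u)-\ell(v,u),\qquad m(v,t)=\ell(v,u+te_i)-\ell(v,u).$$

Then (2) reads

$$\eta(F_z)-m(F_z,\delta)=*,\qquad z=1,2,3. \tag{7}$$

Because $\lambda_1\neq\lambda_2$, the function $\partial_{u_i}\ell(\cdot,u')$ vanishes at zero to the same order as $Q(\cdot,u')$. This order is $j=j(u)$ for all $u'$ near $u$. Consequently $m(v,t)=t\,v^jG(v,t)$ near the origin, with $G$ smooth and $G(0,0)\ne0$.

*Step 1: flatness.* Suppose that the smaller order of vanishing of $\eta$ and $x^j\delta$ is a finite number $k\geq 1$. Let $\beta$ and $\alpha$ be their respective coefficients of order $k$. Equation (7) gives

$$\beta\lambda_z^k-\alpha\,G(0,0)\lambda_z^j=*.$$

If $k\le j$, then $\alpha=0$ because $\delta(0)=0$, and hence $\beta=0$. If $k>j$, then (E1) gives $\alpha=\beta=0$. Both cases contradict the choice of $k$, so $\eta$ and $\delta$ are flat at zero.

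*Step 2: vanishing near zero.* For small $x$, equation (7) gives

$$x^j|\delta|\le C\big(|\eta(F_1)|+|\eta(F_2)|\big),\qquad |\eta(F_3)|\le|\eta(F_2)|+Cx^j|\delta|.$$

So $H(x)=\max_{[0,F_3(x)]}|\eta|$ satisfies $H(x)\le CH(\kappa x)$ for a fixed $\kappa\in(\lambda_2/\lambda_3,1)$. By (E2), $\eta$ and $\delta$ vanish near zero.

*Step 3: continuation.* Suppose that $\delta=0$ on $[0,x_0]$ and $\eta=0$ on $[0,F_3(x_0)]$, where $0<x_0<x_1$. Slightly beyond $x_0$ we still have $\eta(F_1)=\eta(F_2)=0$, so

$$0=m(F_2,\delta)-m(F_1,\delta)=\delta\,Q(x,u)+O(\delta^2).$$

At each such $x$, either $\delta(x)=0$ or $|Q(x,u)|\le C|\delta(x)|$. Now $\delta$ is flat at $x_0$ and $Q(\cdot,u)$ is not. The second alternative is therefore impossible for $x>x_0$ close enough to $x_0$. So $\delta=0$ there, and (7) gives $\eta(F_3)=\eta(F_2)=0$. The interval of vanishing thus extends to $x_1$. □

### Theorem 2

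Keep $\pi$ and $F$. Let $T=F_1\circ F_2^{-1}$, so that $T(v)<v$ for $v>0$ and $T^n(v)\to0$. Define $\zeta$ by

$$\zeta(F_2(x),u)=\big[\ell(F_2,\psi)-\ell(F_1,\psi)\big]-\big[\ell(F_2,u)-\ell(F_1,u)\big].$$

It vanishes for $v$ outside a compact subinterval of $(0,\bar v)$. On that subinterval $v-T(v)$ is bounded away from zero, so each orbit of $T$ visits it a uniformly bounded number of times. Hence

$$\eta(v,u)=\sum_{n\ge0}\zeta(T^n(v),u)$$

is a locally finite sum that defines a smooth bounded function. It satisfies $\eta(v,u)-\eta(T(v),u)=\zeta(v,u)$.

Put $\tilde\ell=\ell+\eta$, plus a normalizing constant. Then (2) holds, and both $b$ and $\det D_u\psi$ are bounded. Lemma 1 supplies $\tilde s$. □

### Theorem 3

By Lemmas 2 and 3, we may take $\tilde F=F$ and $\psi$ the identity. Equation (2) then says that $(\tilde\ell-\ell)(\cdot,u)$ is invariant under $T=F_1\circ F_2^{-1}$. Since $T^n(v)\to0$, it equals its value at $v=0$ and so depends on $u$ alone. Equating the biased densities gives the form of $\tilde s$. The converse follows from Lemma 1. □

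### Theorem 4

*Normalization.* Choose $u_0$ inside the interval $I$ of (C3). Relabel $V$ and $\tilde V$ so that $\ell(\cdot,u_0)$ and $\tilde\ell(\cdot,u_0)$ are constant. Such a relabelling changes each $\ell_v(F_z(x),\cdot)$ affinely. It changes $\ell_{vv}(0,\cdot)$ by a nonzero factor and an affine function of $\ell_v(0,\cdot)$. It therefore preserves (C3) and (C4).

Subtract $\ell(0,\cdot)$ from $\ell$, and $\tilde\ell(0,\cdot)$ from $\tilde\ell$. Use $\ell_v(0,\cdot)$ as the coordinate $u$ on $I$. Then $u_0=0$ and

$$\ell(v,u)=uv+q(u)v^2+O(v^3),\qquad \ell(v,0)=0,\qquad q'''\not\equiv0.$$

Write $\psi(x,u)=u+\delta_u(x)$ for $u\in I$ and small $x$. After rescaling $\tilde V$, equation (2) at $u_0$ gives, for all $x$,

$$\tilde F_z'=(1+\omega)\,F_z'\,e^{\ell(F_z,\psi(x,u_0))},\qquad\omega(0)=0. \tag{8}$$

Put $\alpha(x)=x^{-1}\int_0^x\omega$ and $N(x)=\max_{[0,x]}(|\alpha|+|\delta_0|)$, so that $N=O(x)$. Integration by parts gives $\int_0^x\omega F_z'=\alpha F_z+O(x^2N)$. Since $\ell(F_z,\delta_0)=O(xN)$, integrating (8) gives

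$$\tilde F_z-F_z=\alpha F_z+r_z,\qquad r_z=O(x^2N). \tag{9}$$

Fix $u\in I$ and let $\eta_u=\tilde\ell(\cdot,u)-\ell(\cdot,u)$. Equations (2) and (8) give

$$\eta_u(\tilde F_z)+\big[\ell(\tilde F_z,u)-\ell(F_z,u)\big]+\ell(F_z,\delta_0)-\big[\ell(F_z,u+\delta_u)-\ell(F_z,u)\big]=*.$$

Because $N$ and $\delta_u$ are $O(x)$, the last three terms have the expansions

$$
\begin{aligned}
\ell(\tilde F_z,u)-\ell(F_z,u)&=u\alpha F_z+ur_z+2q(u)\alpha F_z^2+O(x^3N),\\
\ell(F_z,\delta_0)&=\delta_0F_z+q'(0)\delta_0F_z^2+O(x^3N),\\
\ell(F_z,u+\delta_u)-\ell(F_z,u)&=\delta_uF_z+q'(u)\delta_uF_z^2+O(x^3|\delta_u|).
\end{aligned}
$$

Put $\sigma_u=u\alpha+\delta_0-\delta_u$, $A(u)=2q(u)-uq'(u)$ and $B(u)=q'(0)-q'(u)$. Then

$$\eta_u(\tilde F_z)+ur_z+\sigma_uF_z+\big[A(u)\alpha+B(u)\delta_0\big]F_z^2=*+O(x^3N+x^2|\sigma_u|). \tag{10}$$

The functions $u$, $A$ and $B$ are linearly independent, since $A''=-uq'''$ and $B''=-q'''$. Choose a set $J\subset I$ of three points at which their matrix of values is invertible, and put $\Sigma(x)=\max_{u\in J}|\sigma_u(x)|$. Two fixed linear combinations of (10) over $u\in J$ eliminate $r_z$ and give

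$$\eta^{\xi}(\tilde F_z)+\sigma^{\xi}F_z+\xi F_z^2=*+O(x^3N+x^2\Sigma),\qquad \xi\in\{\alpha,\delta_0\}. \tag{11}$$

Here $\eta^\xi$ and $\sigma^\xi$ are the corresponding combinations of the $\eta_u$ and the $\sigma_u$.

*Step 1: flatness.* Let $k\geq1$ be the least order of vanishing among $x^2\alpha$, $x^2\delta_0$, and the functions $\eta_u$ and $x\sigma_u$ for $u\in J$. Suppose that $k$ is finite. The errors in (10) and (11) are then $O(x^{k+1})$.

If $k\ge3$, the coefficient of $x^k$ in (11) is a combination of $\lambda_z^k$, $\lambda_z^2$ and $\lambda_z$ that takes one value at four points. By (E1), the order-$k$ coefficients of $x^2\alpha$ and $x^2\delta_0$ vanish. If $k\le2$, they vanish because $N=O(x)$. In either case $x^2N=O(x^{k+1})$.

Equation (10) now gives $\beta_u\lambda_z^k+t_u\lambda_z=*$, where $\beta_u$ and $t_u$ are the order-$k$ coefficients of $\eta_u$ and $x\sigma_u$. When $k=1$ we have $t_u=0$, since $\sigma_u(0)=0$. By (E1), $\beta_u=t_u=0$. This contradicts the choice of $k$, so all these functions are flat at zero.

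*Step 2: vanishing near zero.* Fix $\kappa\in(\lambda_3/\lambda_4,1)$ and put

$$H(x)=\max_{u\in J}\ \sup_{0<v\le\tilde F_4(x)}|\eta_u(v)|/v^2.$$

For $z\le3$ and small $x$, we have $|\eta_u(\tilde F_z)|\le Cx^2H(\kappa x)$. Comparing $z=1$ with $z=2$ in (10) gives $\Sigma\le Cx\,(H(\kappa x)+N)$.

The matrix with rows $(1,F_z/x,F_z^2/x^2)$, $z\le3$, has a bounded inverse near zero. So (11) gives

$$|\alpha|+|\delta_0|\le C\,(H(\kappa x)+xN).$$

Taking maxima and absorbing the last term, we get $N\le CH(\kappa x)$ and $\Sigma\le CxH(\kappa x)$. Comparing $z=3$ with $z=4$ in (10) now gives $H(x)\le CH(\kappa x)$. By Step 1 and (E2), $H$ and $N$ vanish near zero. By (9), $\tilde F=F$ there.

*Step 3: continuation.* Let $x_0>0$ be the supremum of those $x$ for which $\tilde F_z=F_z$ on $[0,x]$ for $z\le3$. Suppose that $x_0<\bar x$.

By Lemma 3, $\psi$ is the identity on $[0,x_0]$. Equation (8) then gives $\omega=0$ and $\tilde F_4=F_4$ on that interval. The invariance argument of Theorem 3, applied to $F_1\circ F_4^{-1}$, gives $\tilde\ell=\ell$ on $[0,F_4(x_0)]\times\mathbb R$.

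By (C4), choose $w_1,\dots,w_5$ at which the five functions have an invertible matrix of values at $x_0$. For $x$ slightly above $x_0$ and $z\le3$, we have $\tilde F_z(x)<F_4(x_0)$. Thus (2) gives fifteen equations

$$\ell(F_z+\epsilon_z,w_j)-\ell(F_z,w_j+\delta_j)+t_z-b_j=0,\qquad z\le3,\ j\le5. \tag{12}$$

Here $\epsilon_z=\tilde F_z-F_z$, $\delta_j=\psi(x,w_j)-w_j$, and $t_z=\log(\tilde F_z'/F_z')-\log(\tilde F_3'/F_3')$. The fifteen unknowns $(\epsilon_z,t_1,t_2,\delta_j,b_j)$ are continuous in $x$ and vanish at $x_0$. The zero vector solves (12) for every $x$.

The Jacobian at $x_0$ and the zero vector is invertible. To see this, multiply the linearized equations by $n_z(x_0,w_j)$ and sum over $z$. The terms in $\delta_j$ and $b_j$ cancel, leaving

$$\sum_{z\le3}n_z\,\ell_v(F_z,w_j)\,\epsilon_z+n_1t_1+n_2t_2=0,\qquad j\le5.$$

This forces $\epsilon=t=0$. No row of the chosen matrix is zero, so $\ell_u(F_z,w_j)$ is not constant in $z$. Hence $\delta_j=b_j=0$ as well.

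By uniqueness in the implicit function theorem, $\epsilon=0$ slightly beyond $x_0$, a contradiction. So $x_0=\bar x$, and Lemma 3 completes the proof. □

### Proposition 2

Write $a=\arctan$ and $A_z=a(F_z(x))$. By Fubini's theorem, we may vary some coefficients while the others are held fixed.

*(C1).* The terms $a(v)a(u_1)$ and $a(v)^2a(u_1)$ add multiples of $(A_2-A_1)'$ and $(A_2^2-A_1^2)'$ to $D'$. The first function is nonzero at $x=0$. Where it vanishes, the second equals $2A_1'(A_2-A_1)\neq0$. By the parametric form of Sard's theorem, for almost all coefficients $D'$ has only simple zeros. Also $D'(0)\ne0$ outside a hyperplane of coefficients.

*(C2).* The term $\theta\,a(v)a(u_i)$ adds $\theta h$ to the function $Q$ of Lemma 3, where $h=(A_2-A_1)a'(u_i)$. The function $h$ vanishes only at $x=0$, where it has a simple zero and $Q$ also vanishes. So $Q/h$ is smooth. If $Q+\theta h$ is flat somewhere, then $-\theta$ is a critical value of $Q/h$. Such values form a null set.

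*(C3).* Fix a value of $u$. It suffices that $\ell_{vu}(0,u)\ne0$ and that the third derivative of $\ell_{vv}(0,\cdot)$ with respect to $\ell_v(0,\cdot)$ be nonzero there. After clearing denominators, this excludes the zero set of a nonzero polynomial in the coefficients.

*(C4).* Fix two disjoint sets of five values of $u$. For each $x>0$, Hermite interpolation shows that the gradients of $\ell$ at the thirty points $(F_z(x),u)$, $z\le3$, are a surjective affine function of the coefficients. Degree $59$ is enough for this.

For each set of five, the determinant in (C4) is a polynomial in the corresponding gradients. It is not the zero polynomial, since each row ranges independently over a dense subset of $\mathbb R^5$. The two determinants involve disjoint variables, so they vanish together on an algebraic set of codimension at least two. The pairs of $x$ and coefficients at which (C4) fails therefore lie in finitely many submanifolds of codimension at least two. Since $x$ is one-dimensional, their projection onto the coefficients is null. □

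### Corollary 4

Normalize as in Lemma 2, now allowing $\tilde\pi\neq\pi$. Equation (3) becomes $\tilde F_z'=c_z(1+\omega)F_z'$, with $c_z=\pi_z/\tilde\pi_z$ and $\omega(0)=0$. Equation (4) is unchanged.

Write $F_z=\lambda_zx+f_zx^2+\cdots$ and $\Delta=\Delta_1v+\Delta_2v^2+\cdots$, and likewise for $\tilde\Delta$. The first-order terms of (4) give

$$\tilde\Delta_1c_z\lambda_z=\Delta_1\lambda_z+t$$

for a constant $t$. Since $\Delta_1\ne0$, also $\tilde\Delta_1\ne0$. The second-order terms give

$$t\,\frac{f_z}{\lambda_z}+\frac{\omega'(0)}2(\Delta_1\lambda_z+t)+\frac{\tilde\Delta_2}{\tilde\Delta_1^2}(\Delta_1\lambda_z+t)^2-\Delta_2\lambda_z^2=*.$$

If $t\ne0$, then $f_z/\lambda_z$ is a polynomial of degree at most two in $\lambda_z$. The hypothesis excludes this. It is unaffected by relabelling $V$, which rescales $\lambda_z$ and adds a multiple of $\lambda_z$ to $f_z/\lambda_z$. So $t=0$, the ratio $c_z$ is constant, and $\tilde\pi=\pi$. Theorem 1 now applies. □
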